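# Can a fixed family of inequalities capture $P$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H$-free extension complexity of Avis and Tiwary captures $P$ because the set $H$ of free inequalities may be chosen anew for each problem. We ask whether one efficiently separable family of inequalities can serve for all problems, when it may be imposed on auxiliary variables and combined with semidefinite constraints. We construct a class of 0/1 polytopes on which one poly-time algorithm solves linear optimization, under the promise that its input belongs to the class. Unless $NP\subseteq coNP/poly$, no such family gives polynomial size formulations for this class. This remains true for families that only have a non-uniform good characterization, and for these the assumption is also necessary. For problems without a promise we show, under a standard derandomization hypothesis, that a single family suffices if and only if there is an optimal propositional proof system.

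*Keywords:* polytopes, extended formulations, separation, good characterizations, proof systems

## 1. Introduction

A lower bound for a restricted form of linear programming is most convincing when that form is able to solve the easy problems. Avis and Tiwary [1] therefore looked for a model with two properties.

**Property (1):** Every problem in $P$ has a small formulation in the model.

**Property (2):** Some natural $NP$-hard problems provably have none.

Ordinary extended formulations have the second property [7], but the matching polytope shows that they lack the first [22]. The remedy in [1], pursued further in [2], is to make a poly-time separable set $H$ of inequalities free of charge. Property (1) is then obtained by letting $H$ be a complete description of the problem at hand. So the model changes with the problem, and it remains to ask whether $H$ can be chosen once and for all.

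Particular candidates have been excluded one at a time. Semidefinite constraints, for example, were recently shown to be insufficient for matching [18] and for certain matroids with poly-time independence tests [19]. However, each of these counterexamples can simply be added to $H$. Such results do not tell us whether the process ever ends.

Here we treat all candidates at once. We fix a *library* of polyhedra whose separation problem is solved by one poly-time algorithm. A formulation may use several members of the library on auxiliary variables, together with a semidefinite constraint and equations with arbitrary real coefficients. We obtain two results.

- There is a class of 0/1 polytopes, with a poly-time optimization algorithm that is correct on the members of the class, for which no library gives polynomial size formulations unless $NP\subseteq coNP/poly$ (Theorem 2). That inclusion would collapse the polynomial hierarchy [25]. Membership in the class is a promise which the algorithm does not test.
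- Suppose that we consider only classes whose members can be recognized in poly-time. If there is an optimal propositional proof system, then one library serves for all of them. Under a standard derandomization hypothesis the converse also holds (Theorem 3). Optimal proof systems were introduced in [16] and are commonly conjectured not to exist.

Some complexity assumption is unavoidable. If $P=NP$, the convex hulls of the sets accepted by Boolean circuits form a library that serves for every class.

The closest earlier result is that of Karp and Papadimitriou [14]: the polytopes of an $NP$-hard problem have no inequality description in $NP$ unless $NP=coNP$. Their argument needs a hard objective function, and over our polytopes every objective function is easy. We instead attach an easy polytope to each unsatisfiable formula, and show that a small formulation of it can be turned into a short refutation of the formula.

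Several ingredients are borrowed. Our slacks are shifted distances between a linear code and a coset, as in Pelleriti and Pokutta [19]. The codes come from the construction of Dumer, Micciancio and Sudan [6]. Our decoder combines Forney's erasure method [8] with the algorithm of Guruswami and Sudan [12], in the manner of Mook and Peikert [17]. Random translations were used to certify large distances by Goldreich and Goldwasser [10]. Theorem 3 is analogous to the connection between proof systems and logics for $P$ found by Chen and Flum [5].

## 2. Background

We refer to [11] for encoding lengths, and for the poly-time equivalence of separation and optimization over rational polyhedra whose inequalities have polynomial encoding length. We write $\operatorname{dist}$ for Hamming distance. Formulas are in conjunctive normal form.

A language is in $NP/poly$ if it has nondeterministic circuits of polynomial size. The inclusion $NP\subseteq coNP/poly$ holds exactly when the unsatisfiable formulas form such a language.

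A *proof system* is a poly-time verifier which accepts some refutation of a formula if and only if the formula is unsatisfiable. It is *optimal* if, for every other proof system, its shortest refutations have length polynomial in those of the other system and in the length of the formula.

We use the following known results.

**Fact 1** (Håstad [13]). For every $\varepsilon>0$ there is a poly-time map from formulas $\varphi$ to linear systems $G\xi=h$ over $\mathbb F_2$ with the following properties. If $\varphi$ is satisfiable, some $\xi$ violates at most an $\varepsilon$ fraction of the equations. Otherwise every $\xi$ violates at least a quarter of them.

**Fact 2** (Guruswami and Sudan [12]). Let distinct points of $\mathbb F_m^2$ have positive integer weights $\mu_i$, let $K\ge1$, and let $\tau>\sqrt{K\sum_i\mu_i^2}$ be an integer. All polynomials of degree at most $K$ whose graphs contain weight at least $\tau$ can be listed in time polynomial in $m$ and $\sum_i\mu_i$.

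**Fact 3** (Frank and Tardos [9]). Given $c\in\mathbb Q^n$, one can find in poly-time an integer vector $\tilde c$ with entries of $O(n^3)$ bits such that $c\cdot v$ and $\tilde c\cdot v$ have the same sign for all $v\in\{-1,0,1\}^n$.

Call a list of strings in $\{0,1\}^M$ an *$M$-sample* if every nondeterministic circuit with size and number of inputs at most $M$ accepts a fraction of the list that is within $1/10$ of the fraction of all inputs it accepts. A circuit with fewer than $M$ inputs reads a prefix. By the Chernoff bound, $M$-samples of polynomial size exist. The derandomization hypothesis used for Theorem 3 is the following.

**Hypothesis (D).** For some $\delta>0$, some language decidable in time $2^{O(n)}$ requires nondeterministic circuits of size $2^{\delta n}$ for all large $n$.

**Fact 4** (Shaltiel and Umans [23]). Under (D), an $M$-sample can be computed in time polynomial in $M$.

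## 3. Libraries of inequalities

A *library* $\mathcal H$ assigns a rational polyhedron $H_w$ to every binary string $w$. The dimension of the space containing $H_w$ is computable in poly-time and is polynomial in $|w|$. The polyhedron is defined by any number of inequalities, each of encoding length polynomial in $|w|$. We say that $\mathcal H$ is

(a) *separable* if one poly-time algorithm, given $w$ and a rational point, solves the separation problem for $H_w$;

(b) *well characterized* if the statements "$y\in H_w$" and "$\gamma+c\cdot y\ge0$ is valid for $H_w$", with rational data, define languages in $NP/poly$.

By the equivalence of separation and optimization, (a) implies (b). For example, the matching polytopes of all graphs form a separable library, if strings that encode no graph are assigned a single point. So do the subtour polytopes and the polytopes of matroids given by rational matrices. Finitely many libraries can be merged into one.

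An *$\mathcal H$-formulation* of a polytope $Q$ is a system
$$
Ex+F(y_1,\dots,y_r,Y)=e,\qquad y_i\in H_{w_i}\ \ (1\le i\le r),\qquad Y\succeq0 \tag{1}
$$
whose projection onto $x$ is $Q$. Here $E$ and $F$ are real linear maps and $Y$ is a symmetric matrix of order $p$. The *size* of (1) is $p+\sum_i(|w_i|+1)$. Ordinary inequalities can be placed on the diagonal of $Y$. An $H$-free formulation in the sense of [1], with $H$ taken from the library, is the special case $r=1$, $y_1=x$.

A *tractable class* is a family $(Q_I)_{I\in\mathcal I}$ of nonempty 0/1 polytopes, indexed by a set $\mathcal I$ of strings, with the following properties. The ambient dimension of $Q_I$ is computable in poly-time and is polynomial in $|I|$. One poly-time algorithm, given $I\in\mathcal I$ and a rational vector $c$, returns a vertex of $Q_I$ that maximizes $c$.

The class is *recognizable* if $\mathcal I\in P$. A library *captures* the class if each $Q_I$ has a formulation (1) of size polynomial in $|I|$. We do not require that this formulation can be found efficiently.

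A recognizable tractable class is itself a separable library, and so captures itself. This is how Property (1) arises in [1].

We will need a lemma that removes the real numbers from (1). A *frame* is a tuple $W=(w_1,\dots,w_r,p)$. Let $\mathcal Y(W)$ consist of the vectors
$$(\lambda,\lambda y_1,\dots,\lambda y_r,Y),\qquad \lambda>0,\quad y_i\in H_{w_i},\quad Y\succeq0,$$
and let $\mathcal G(W)$ consist of the vectors
$$(\gamma_0+\dots+\gamma_r,\,c_1,\dots,c_r,Z),\qquad \gamma_0\ge0,\quad \gamma_i+c_i\cdot y\ge0\text{ valid for }H_{w_i},\quad Z\succeq0.$$
All data are rational and the matrices have order $p$. Clearly
$$g\cdot y\ge0\qquad\text{for all } g\in\mathcal G(W),\ y\in\mathcal Y(W). \tag{2}$$
Similar rounding results for linear and semidefinite formulations appear in [21] and [4].

**Lemma 1.** *Let $Q$ have an $\mathcal H$-formulation of size $\sigma$. Let $x^a$, $a\in A$, be finitely many points of $Q$. Let $S_b$, $b\in B$, be affine functions that are nonnegative on $Q$ and satisfy $S_b(x^a)\le D$, and let $0<\varepsilon<1\le D$. Then there are a frame $W$ and vectors $y_a\in\mathcal Y(W)$, $g_b\in\mathcal G(W)$ with*
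$$|g_b\cdot y_a-S_b(x^a)|\le\varepsilon\qquad(a\in A,\ b\in B).$$
*The frame, and the data defining each vector, have encoding length polynomial in $\sigma$, $\log|A|$ and $\log(D/\varepsilon)$.*

*Proof.* Write $v=(1,y_1,\dots,y_r)\in\mathbb R^N$. Let $R$ be the finite set of nonzero integer linear forms in $v$ given by the defining inequalities of the $H_{w_i}$, together with the first coordinate.

After restricting $Y$ to the range of a feasible matrix of maximum rank, we may assume that (1) has a solution with $Y$ positive definite. All other constraints are polyhedral. So duality [20, Theorem 20.2] and Farkas' lemma give a matrix $Z_b\succeq0$ and a nonnegative combination $f_b$ of forms in $R$ such that
$$S_b(x)=f_b(v)+\langle Z_b,Y\rangle$$
on all solutions of (1). Choose a solution $(x^a,v_a,Y_a)$ for each $a$. On these solutions both terms lie in $[0,D]$. We approximate each term to within $\varepsilon/2$.

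For the second term, restrict to the range of the average of the $Y_a$. Apply a congruence that makes this average the identity, and the dual congruence to the $Z_b$. Then $Y_a\preceq|A|I$ and $\operatorname{tr}Z_b\le D$. Hence the matrices can be rounded to rational positive semidefinite matrices of the required length and accuracy.

For the first term, let $\bar v$ be the average of the $v_a$, and put
$$\nu(q)=q(\bar v),\qquad \eta=\varepsilon/(8D),\qquad C=|A|+1.$$
Replace $v_a$ by $v_a+\eta\bar v$. This changes $f_b(v_a)$ by at most $\eta D$, and afterwards
$$\eta\,\nu(q)\le q(v_a)\le C\,\nu(q)\qquad(q\in R). \tag{3}$$

Choose a basis $q_1,\dots,q_t$ of the span of $R$ greedily from $R$, in order of nondecreasing $\nu$. Put $\nu_i=\nu(q_i)$. For $q\in R$ let $j(q)$ be the largest index occurring in the expansion of $q$ in this basis. The greedy choice gives $\nu_{j(q)}\le\nu(q)$. By Cramer's rule the coefficients in these expansions are bounded in absolute value by some $\Delta=2^{\mathrm{poly}(\sigma)}$.

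We now shorten the large gaps between the $\nu_i$. Let $i_0$ be the first index with $\nu_i>0$, and let $\Gamma=N\Delta(C+1)/\eta^2$. For indices from $i_0$ to $t$ define
$$\nu'_t=1,\qquad \nu'_i=\nu'_{i+1}\max\{\nu_i/\nu_{i+1},\,1/\Gamma\},\qquad \kappa_i=\nu'_i/\nu_i.$$
Then $\Gamma^{1-N}\le\nu'_i\le1$. Moreover, for $i_0\le i\le j$, either $\kappa_i=\kappa_j$, or else $\kappa_i>\kappa_j$ and $\nu'_i\le\nu'_j/\Gamma$.

By (3) the numbers $\kappa_iq_i(v_a)$ lie in $[0,C]$. So there is a rational vector $v'_a$ of polynomial length with
$$q_i(v'_a)=0\quad(i<i_0),\qquad |q_i(v'_a)-\kappa_iq_i(v_a)|\le\Gamma^{-N}\quad(i\ge i_0).$$
Let $q\in R$ and $j=j(q)$. If $j<i_0$ then $q(v'_a)=q(v_a)=0$. Otherwise, expanding $q$ and using (3),
$$|q(v'_a)-\kappa_jq(v_a)|\le N\Delta(C+1)\nu'_j/\Gamma=\eta^2\nu'_j\le\eta\,\kappa_jq(v_a). \tag{4}$$
Thus all forms in $R$ are nonnegative at $v'_a$, and the first coordinate of $v'_a$ is positive.

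By Carathéodory's theorem $f_b=\sum\lambda_qq$ with at most $N$ terms and $\lambda_q\ge0$. Drop the terms with $j(q)<i_0$, and replace each remaining $\lambda_q$ by $\lambda_q/\kappa_{j(q)}$. By (4), the value of the new form at $v'_a$ is within $2\eta D$ of $f_b(v_a)$. Since $\lambda_q\nu_{j(q)}\le f_b(\bar v)\le D$, the new coefficients are at most $D\Gamma^N$. Round them to nonnegative rationals of polynomial length, with a further error of at most $\eta D$. The total error is at most $4\eta D=\varepsilon/2$. $\square$

## 4. A polytope built from two codes

### 4.1. The codes

Given a formula $\varphi$, apply Fact 1 with $\varepsilon=1/1280$ to get a system $G\xi=h$ of $\ell$ equations in $k$ variables. By repeating the system we may assume that $\ell\ge640(k+10)$. Let $d$ be the power of two with $\ell/40<d\le\ell/20$, so that $d>16(k+10)$. If $\varphi$ is satisfiable, some $\xi$ violates at most $d/32$ equations. Otherwise every $\xi$ violates at least $5d$.

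Put $m=d^{10}$. Let $U$ be the extended BCH code consisting of the binary words $(u_\alpha)_{\alpha\in\mathbb F_m}$ that are evaluations of polynomials of degree at most $m-d$. Its minimum distance is at least $d$. It is defined by the equations $\sum_\alpha u_\alpha\alpha^j=0$ for $0\le j\le d-2$. For binary words the equation for $2j$ follows from that for $j$, so $d/2$ equations suffice. Therefore $U$ has at most $m^{d/2}=d^{5d}$ cosets in $\mathbb F_2^m$.

Fix $9d/16$ disjoint groups of $d^9$ coordinates. A *seed* is a pair $\omega=(t,T)$, where $t\in\mathbb F_2^m$ has a single one in each group and no other ones, and $T$ is a binary $k\times m$ matrix. Seeds correspond bijectively to the binary strings of a certain polynomial length. With $n=m+\ell$, define two subsets of $\mathbb F_2^n$:
$$A=\{(u,\,GTu):u\in U\},\qquad B=(t,h)+A.$$
Both have minimum distance at least $d$.

**Lemma 2.** *If $\varphi$ is unsatisfiable, then $\operatorname{dist}(A,B)\ge5d$ for every seed. If $\varphi$ is satisfiable, then $\operatorname{dist}(A,B)\le19d/32$ for at least three quarters of the seeds.*

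*Proof.* On the last $\ell$ coordinates, a word of $A$ and a word of $B$ differ by a vector of the form $G\xi+h$. This proves the first claim.

For the second, fix $\xi$ that violates at most $d/32$ equations. There are $d^{81d/16}=d^{5d}d^{d/16}$ choices for $t$. So with probability at least $7/8$, the coset $t+U$ contains at least $d^{d/16}/8\ge2^{k+7}$ of them. In that case at least $2^{k+6}$ nonzero words $u\in U$ lie at distance $9d/16$ from $t$.

The images $Tu$ of these words are uniform and pairwise independent. By Chebyshev's inequality, one of them equals $\xi$ except with probability at most $2^{-6}$. The corresponding word of $A$ is within distance $9d/16+d/32$ of $(t,h)$. $\square$

**Lemma 3.** *Given a word of length $n$ with $s$ erased positions, one can list in poly-time all words of $A$, and all words of $B$, whose number $e$ of disagreements on the other positions satisfies $s+4e<2d$.*

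*Proof.* By translation it suffices to treat $A$. A word of $A$ is determined by its first $m$ coordinates. Suppose that these contain $s'\le s$ erasures and $e'\le e$ disagreements.

At an unerased position $\alpha$ give weight 2 to the point formed by $\alpha$ and the received bit. At an erased position give weight 1 to both $(\alpha,0)$ and $(\alpha,1)$. The squares of the weights sum to $4m-2s'$. The polynomial of the word being sought collects weight
$$2m-s'-2e'>(m-d)+(m-s'/2)\ge\sqrt{(m-d)(4m-2s')}.$$
Apply Fact 2 and test each polynomial on the list. $\square$

### 4.2. The polytope

Divide a vector $x\in\{0,1\}^{4n}$ into $n$ blocks of four bits. A block is *pure* if it has zero or four ones, and *mixed* if it has one or three. If all blocks are pure or mixed, let $\operatorname{maj}(x)\in\mathbb F_2^n$ be the word of majority bits.

For a word $a$, let $x^a$ be the vector with only pure blocks and majority word $a$. Let $X_0$ be the set of vectors with exactly $2d$ mixed blocks and all other blocks pure. We define
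$$X=\{x^a:a\in A\}\ \cup\ \{x\in X_0:\operatorname{dist}(\operatorname{maj}(x),B)\ge d/4\},\qquad Q(\varphi,\omega)=\operatorname{conv}(X).$$
Thus we start with the easy set $X_0$, add a point for each word of $A$, and delete the points near each word of $B$.

For $b\in B$ let $S_b$ be the affine function that equals $\|x-x^b\|_1-5d/2$ on the unit cube. Then
$$S_b(x^a)=4\operatorname{dist}(a,b)-5d/2. \tag{5}$$
For $x\in X_0$ we have $\|x-x^b\|_1\ge2d+2\operatorname{dist}(\operatorname{maj}(x),b)$. Hence, if $\varphi$ is unsatisfiable, every $S_b$ is nonnegative on $Q(\varphi,\omega)$.

Let $\mathcal Q$ be the class of all $Q(\varphi,\omega)$ with $\varphi$ unsatisfiable, indexed by the pairs $(\varphi,\omega)$.

**Theorem 1.** *The class $\mathcal Q$ is tractable.*

*Proof.* Let $c$ be the objective. We use the following observation twice.

$(*)$ In a pure block, the changes in $c\cdot x$ caused by the four single bit flips add up to the change caused by complementing the block. So the block can be made mixed, keeping its majority bit, with a change that is at least one quarter of the latter.

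First find a maximizer $x^*$ of $c$ over $X_0$, by dynamic programming over the blocks with a counter for mixed blocks. Then use Lemma 3, with no erasures, to decide whether $\operatorname{maj}(x^*)$ is at distance less than $d/4$ from $B$.

*Case 1: it is not.* Then $x^*\in X$, and it remains to find all $a\in A$ with $c\cdot x^a>c\cdot x^*$. Let $\beta_i$ be the sum of $c$ over block $i$. Let $z$ be the word with $z_i=1$ exactly when $\beta_i>0$. Let $J$ consist of $2d$ indices with the smallest $|\beta_i|$. Using $(*)$ for the inequality, we have
$$c\cdot x^a=c\cdot x^z-\sum_{i:\,a_i\ne z_i}|\beta_i|,\qquad c\cdot x^*\ge c\cdot x^z-\frac14\sum_{i\in J}|\beta_i|.$$

For $\theta\ge0$, erase the positions of $z$ with $|\beta_i|\le\theta$. Let $s(\theta)$ be their number, and let $e(\theta)$ count the remaining positions where $a$ and $z$ differ. If $c\cdot x^a>c\cdot x^*$, then
$$\int_0^\infty4e(\theta)\,d\theta=4\sum_{i:\,a_i\ne z_i}|\beta_i|<\sum_{i\in J}|\beta_i|=\int_0^\infty\max\{2d-s(\theta),0\}\,d\theta.$$
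So $s(\theta)+4e(\theta)<2d$ for some $\theta$. There are at most $n+1$ erasure patterns, and applying Lemma 3 to each of them finds every such $a$. We return the best of $x^*$ and the points $x^a$ found.

*Case 2: $\operatorname{dist}(\operatorname{maj}(x^*),b)<d/4$ for some $b\in B$.* By dynamic programming with a second counter, maximize $c$ over
$$X_b=\{x\in X_0:\operatorname{dist}(\operatorname{maj}(x),b)\in\{d/4,\ d/4+1\}\}.$$
Since $B$ has minimum distance at least $d$, we have $X_b\subseteq X$. We show that every point of $X$ is equalled or beaten by a point of $X_b$.

First let $x\in X\cap X_0$. Partition the blocks in which $x$ and $x^*$ differ into groups. A block that is pure in both, or mixed in both, forms its own group. The others are paired so that each pair has one block mixed only in $x$ and one mixed only in $x^*$.

Copying a group from $x$ into $x^*$ gives a point of $X_0$, so it cannot increase the objective. Therefore copying a group from $x^*$ into $x$ cannot decrease it. Do the latter for the groups one after another. All intermediate points lie in $X_0$. The distance from the majority word to $b$ starts at $d/4$ or more, ends below $d/4$, and changes by at most two in each step. So one of these points lies in $X_b$ and has value at least $c\cdot x$.

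Now let $a\in A$. Here we use the promise that $\varphi$ is unsatisfiable. By Lemma 2, the words $a$ and $\operatorname{maj}(x^*)$ differ in more than $4d$ positions. So there are $2d$ blocks in which $x^*$ is pure and is the complement of $x^a$.

Complementing such a block of $x^*$ gives a point of $X_0$ and cannot increase the objective. Hence complementing it in $x^a$ cannot decrease the objective. By $(*)$ we can make all these $2d$ blocks of $x^a$ mixed at no loss. The resulting point lies in $X_0$ and has majority word $a$, so it lies in $X\cap X_0$. We have just dealt with such points. $\square$

## 5. From formulations to refutations

### 5.1. The verifier

If $\varphi$ is satisfiable then, for most seeds, each point $x^a$ violates some inequality $S_b\ge0$, although the violated inequality may be hard to find. The violations pair off $A$ with $B$. So no set can contain most of these points and satisfy most of these inequalities. We use a formulation to exhibit such a set.

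**Lemma 4.** *For every well characterized library $\mathcal H$ there is a poly-time verifier, with polynomial advice, that has the following properties.*

*(a) It accepts no refutation of a satisfiable formula.*

*(b) If $\varphi$ is unsatisfiable and every $Q(\varphi,\omega)$ has an $\mathcal H$-formulation of size at most $\sigma$, then it accepts a refutation of length polynomial in $|\varphi|+\sigma$.*

*If $\mathcal H$ is separable and (D) holds, no advice is needed.*

*Proof.* Fix $\varphi$ and a seed. Put $\hat a=(1,x^a)$, and let $\hat b$ be the coefficient vector of $S_b$, so that $S_b(x^a)=\hat b\cdot\hat a$.

A *sketch* consists of a frame $W$, rational vectors $p_1,\dots,p_K$ and a number $L$ written in unary. We say that the sketch

- *covers* $a\in A$ if $(y,\hat a)=\sum_i\mu_ip_i$ for some $y\in\mathcal Y(W)$ and some $\mu\in[-1,1]^K$;
- *covers* $b\in B$ if some $g\in\mathcal G(W)$ satisfies $|(g,-\hat b)\cdot p_i|\le1/K$ for all $i$.

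In both cases the data must be rational and have length at most $L$. Since $\mathcal H$ is well characterized, both conditions have nondeterministic circuits of size polynomial in $|\varphi|$ and the length of the sketch.

If a sketch covers $a$ and $b$, then $|g\cdot y-S_b(x^a)|\le1$. By (2) it follows that
$$S_b(x^a)\ge-1. \tag{6}$$

Compute a basis of $A$, and use it to index the words of $A$, and of $B=(t,h)+A$, by binary strings. A refutation of $\varphi$ gives a sketch for every seed in an $M_1$-sample. For each of these sketches it also gives witnesses that the words of $A$ and of $B$ indexed by an $M_2$-sample are all covered.

Here $M_1$ is a polynomial bound on the nondeterministic circuit size of the property "$\operatorname{dist}(A,B)\le19d/32$" of a seed. Likewise $M_2$ is a polynomial bound for the two covering conditions of the sketch. The verifier checks all the witnesses. Its advice consists of the samples and the circuits for $\mathcal H$. If $\mathcal H$ is separable and (D) holds, it can compute the samples by Fact 4 and decide membership and validity directly.

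To prove (a), suppose that $\varphi$ is satisfiable and a refutation is accepted. By Lemma 2, some seed in the first sample has $\operatorname{dist}(A,B)\le19d/32$. For this seed $B=A+v$, where $v$ has weight at most $19d/32$. Its sketch covers every word indexed by the second sample, and hence at least $9/10$ of $A$ and $9/10$ of $B$. So it covers both $a$ and $b=a+v$ for some $a\in A$. By (5), $S_b(x^a)\le-d/8<-1$. This contradicts (6).

To prove (b), fix a seed and apply Lemma 1 to the points $x^a$ and the functions $S_b$. Take $D=4n$, and take $1/\varepsilon$ to be a polynomial upper bound on the dimension of the vectors $(y_a,\hat a)$.

Among these vectors choose a basis $p_1,\dots,p_K$ of their span that has maximum volume. By Cramer's rule, each $(y_a,\hat a)$ is a combination of the $p_i$ with coefficients in $[-1,1]$, and these coefficients have polynomial length. By Lemma 1, $|(g_b,-\hat b)\cdot p_i|\le\varepsilon\le1/K$ for all $b$ and $i$. So for a polynomial $L$ the sketch covers all of $A$ and all of $B$. Both samples have polynomial size, and (b) follows. $\square$

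### 5.2. Classes with a promise

**Theorem 2.** *The following are equivalent.*

*(i) Some well characterized library captures the tractable class $\mathcal Q$.*

*(ii) Some well characterized library captures every tractable class.*

*(iii) $NP\subseteq coNP/poly$.*

*In particular, no separable library captures $\mathcal Q$ unless the polynomial hierarchy collapses.*

*Proof.* By Theorem 1, (ii) implies (i). If (i) holds, Lemma 4 puts the unsatisfiable formulas in $NP/poly$, which is (iii).

Assume (iii). For a Boolean circuit $w$, let $H_w$ be the convex hull of the inputs that it accepts. This is a 0/1 polytope, so its inequalities have polynomial length. Membership is in $NP$ by Carathéodory's theorem. Validity is in $coNP$, and hence in $NP/poly$. So this library is well characterized.

In a tractable class, a 0/1 vector $x$ is a vertex of $Q_I$ exactly when the algorithm returns $x$ for the objective $2x-\mathbf 1$. Thus $Q_I=H_w$ for a circuit $w$ of polynomial size, and (ii) holds. $\square$

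The library in the last step also contains the TSP polytopes. So if any well characterized library captures all the tractable classes, then some well characterized library gives small formulations for the TSP as well.

Lemma 4 also gives a quantitative bound. If unsatisfiability of formulas of length $N$ requires nondeterministic circuits of size $2^{N^{\Omega(1)}}$, then over every well characterized library the polytopes $Q_I$ in $\mathcal Q$ require size $2^{|I|^{\Omega(1)}}$ for infinitely many $I$.

### 5.3. Classes without a promise

The promise cannot be removed from Theorem 2, since a recognizable class captures itself. For recognizable classes the question is whether one separable library captures all of them. The first half of the next theorem uses a standard method for obtaining complete problems from optimal proof systems [15].

**Theorem 3.** *If there is an optimal proof system, then some separable library captures every recognizable tractable class. Under Hypothesis (D) the converse holds.*

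*Proof.* Let $\Pi$ be optimal. Consider circuits $C$ that map integer vectors with $n$ entries, of the bit length given by Fact 3, to $\{0,1\}^n$. Let $\psi_C$ be a formula, constructed in poly-time, that is satisfiable exactly when $c\cdot C(c)<c\cdot C(c')$ for some inputs $c,c'$.

If $w$ encodes a circuit $C$ and a $\Pi$-refutation of $\psi_C$, let $H_w$ be the convex hull of the outputs of $C$. Otherwise let $H_w$ be a point. In the first case $C(c)$ maximizes $c$ over $H_w$. By Fact 3 we can optimize any rational objective in poly-time, so the library is separable.

Given a recognizable tractable class, let $C_I$ be the circuit that simulates its algorithm on $I$. For $I\in\mathcal I$ the formula $\psi_{C_I}$ is unsatisfiable, and the outputs of $C_I$ are exactly the vertices of $Q_I$. We obtain a proof system by accepting truth tables, and also accepting each $I\in\mathcal I$ as a refutation of $\psi_{C_I}$. By optimality, $\psi_{C_I}$ has a $\Pi$-refutation of length polynomial in $|I|$. Hence $Q_I=H_w$ for a string $w$ of polynomial length.

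Conversely, assume (D), and let the separable library $\mathcal H$ capture every recognizable tractable class. Let $\Pi$ be the verifier of Lemma 4, which now needs no advice. Let $\Pi'$ be any proof system.

Index the polytopes $Q(\varphi,\omega)$ by the triples $(\varphi,\omega,\pi)$ in which $\pi$ is a $\Pi'$-refutation of $\varphi$. This class is recognizable, and it is tractable by Theorem 1. So its members have $\mathcal H$-formulations of size polynomial in $|\varphi|+|\pi|$. By Lemma 4, $\varphi$ has a $\Pi$-refutation of length polynomial in $|\varphi|+|\pi|$. In particular $\Pi$ refutes every unsatisfiable formula. It is therefore a proof system, and it is optimal. $\square$

## 6. Concluding remarks

Under the assumptions of Theorems 2 and 3, the dependence of $H$ on the problem in [1] cannot be avoided. For classes with a promise the assumption is $NP\not\subseteq coNP/poly$. For recognizable classes it is (D) together with the nonexistence of optimal proof systems. Allowing auxiliary variables, real coefficients and semidefinite constraints makes no difference.

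Our results do not cover models whose correctness itself rests on a promise. Virtual extended formulations are an example, since they rely on one polytope being a Minkowski summand of another. They are suggested as a model of poly-time solvability in [3] and are constructed from efficient optimization algorithms in [24]. Submodular functions given by arbitrary circuits are another example.

The polytopes in $\mathcal Q$ were built for the proof. It would be interesting to know whether Theorem 2 holds with $\mathcal Q$ replaced by a classical family, such as the polytopes of matroids whose independence tests are given by circuits.
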